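# Sharp limits on the speed of purification in real non-unitary quantum processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the purification of a maximally mixed $q$-dimensional system that is alternately scrambled by a Haar-random orthogonal ($\beta=1$) or unitary ($\beta=2$) matrix and measured with arbitrary real Kraus operators. Outcomes are recorded and follow Born's rule, and the steps occur at Poisson times. Real dynamics was recently found to purify more effectively than complex dynamics in the universal scaling regime. We determine how large this effect can be. For both groups we compute the mean impurity within a factor of two, at every time and in every dimension, and obtain its exact decay rate $\gamma_\beta$. Every nontrivial measurement satisfies $27/32<\gamma_1/\gamma_2<9/8$, and every value in this interval occurs. The upper limit is approached precisely when $q\to\infty$ and a Lindeberg condition holds. It cannot be exceeded by choosing measurements adaptively from the past record. In every dimension we also construct a measurement with purification time of order $q$ for which real dynamics is slower. As a by-product, the universal orthogonal impurity is of order $x^{-3/2}e^{-9x/8}$ at large rescaled time $x$, which corrects an exponent previously inferred from replicas.

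## Introduction

A monitored quantum system loses entropy as its measurement record accumulates. When the measurements compete with strong scrambling, this takes a time exponential in the system size [1,2]. The late stage of the process is described by random matrices and by scaling functions of $x=t/t_{\rm P}$, where $t_{\rm P}$ is the purification time [3–5].

These functions depend on the scrambling group. Gerbino, Kim, Giachetti, De Luca and Turkeshi [6] identified a universality class associated with the orthogonal group, and a further class has since been found for Clifford circuits [7]. Ref. [6] obtains a negative correction to the entropies that is linear in $x$ and absent in the unitary class. It concludes that real dynamics purifies more effectively, and leaves the precise behavior at $x\gg1$ for future work. This raises two questions. Can a suitable measurement make the advantage of real dynamics large? Is there always an advantage?

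Earlier rate estimates do not decide these questions. Fidkowski, Haah and Hastings [2] bound the impurity from above for half-rank projectors and unitary scrambling, at leading order in $1/q$. Gaussian weak measurements in the unitary class are solved in Refs. [3,4]. For arbitrary Kraus operators without dark subspaces, exponential upper bounds follow from the contraction of two-dimensional areas [8,9], but come with no matching lower bound. Sharp speed limits are known in the different setting of diffusive monitoring with feedback [10,11].

The main result of this work is that the answer to both questions is no. Let $\gamma_1$ and $\gamma_2$ be the decay rates of the Born-averaged impurity when the same real measurement is applied at Poisson times, with Haar orthogonal and Haar unitary scrambling respectively. Unless the measurement extracts no information,

$$
\frac{27}{32}<\frac{\gamma_1}{\gamma_2}<\frac98 . \tag{1}
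$$

There is no restriction on the dimension or on the measurement strength, and neither constant can be improved. The scaling regime of Ref. [6] realizes the upper limit, while a weakly monitored qubit realizes the lower one.

The proofs use no replicas. They start from classical tools: spherical functions [12] and the triangular factorization of invariant matrix products [13]. Ahn [14] used spherical transforms to prove universality for complex products. The role of the lowest spherical function, and the accompanying power $t^{-3/2}$, are familiar from Bougerol's local limit theorem [15]. Our contributions are bounds that are uniform in the dimension and the measurement, and the sharp comparison between the two groups.

Section I defines the model and Sec. II determines the rates. Section III proves Eq. (1), and Sec. IV treats the extremal measurements and the scaling limit. Section V allows feedback. Three calculations are given in the Supplemental Material.

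## I. Framework, averages, and purification rates

Fix $q\ge2$. A *measurement* is a family of real $q\times q$ matrices with $\sum_aK_a^TK_a=\mathbb 1$, where the sum may be an integral. One step draws $U$ from the Haar measure of $\mathcal G=O(q)$ for $\beta=1$, or $\mathcal G=U(q)$ for $\beta=2$. It then performs the update

$$
\rho\longrightarrow\frac{\check\rho_a}{\operatorname{Tr}\check\rho_a},\qquad
\check\rho_a=K_aU\rho U^\dagger K_a^T,\qquad
\operatorname{Prob}(a)=\operatorname{Tr}\check\rho_a . \tag{2}
$$

The initial state is $\mathbb 1/q$. Unless stated otherwise, the steps occur at the times of a Poisson process of unit rate. We write $\theta=\beta/2$ and use $c,C$ for positive absolute constants.

The first step produces the state $\sigma_a$ with probability $\pi_a$, where

$$
\sigma_a=\frac{K_aK_a^T}{\operatorname{Tr}K_aK_a^T},\qquad \pi_a=\frac1q\operatorname{Tr}K_aK_a^T .
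$$

An overbar denotes the average with weights $\pi_a$, and $\langle\cdot\rangle$ denotes the average over trajectories. Define

$$
v_a=\operatorname{Tr}\sigma_a^2-\frac1q,\qquad \delta=\overline{v},\qquad \eta=\overline{v^2}\big/\,\overline v . \tag{3}
$$

The measurement is *nontrivial* if $\delta>0$, and then $\delta\le\eta\le1$. As in Ref. [6], we set $t_{\rm P}=1/\delta$. The limit $\eta\to0$ is a Lindeberg condition: outcomes with $v_a$ above any fixed threshold contribute a vanishing fraction of $\delta$.

Our observable is the impurity,

$$
I[\rho]=1-\operatorname{Tr}\rho^2,\qquad \mathcal I_\beta(t)=\langle I[\rho(t)]\rangle .
$$

At fixed $q$, all mean Rényi entropies $S_n$ with $n\ge1$ have the same exponential decay rate as $\mathcal I_\beta$. This follows from Jensen's inequality and the bounds $I/2\le S_n\le C_{q,\epsilon}I^{1-\epsilon}$, valid for $0<\epsilon<1$.

## II. Two-level reduction: exact eigenfunctions of the monitored evolution

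### A. Spherical functions

For a nonzero positive semidefinite $\sigma$, put $A=q\sigma$. Let $u_1,\dots,u_q$ be the columns of a Haar matrix in $\mathcal G$, and let $\mathbb E$ denote the average over them. We consider the $2\times2$ compression

$$
W_{ij}=\langle u_i,Au_j\rangle,\qquad i,j\in\{1,2\},
$$

and write its eigenvalues as $w_\pm=T(1\pm r)$, with $r=\tanh R$ and $R\in[0,\infty]$.

Let $\alpha_i$ be the eigenvalues of $A$. In its eigenbasis, the squared moduli of the components of $u_1$ have the law of $d_i=\xi_i/\sum_j\xi_j$. Here the $\xi_i$ are independent Gamma variables of shape $\theta$. For $\operatorname{Tr}\sigma=1$ we have $\mathbb EW=\mathbb 1$ and

$$
\begin{gathered}
\mathbb E[d_iW_{11}]=\frac{\theta q+\alpha_i}{q(\theta q+1)},\qquad
\mathbb E[W_{22}\mid u_1]=\frac{q-W_{11}}{q-1},\\
\mathbb E\big[|W_{12}|^2\mid u_1\big]=\frac{\langle u_1,A^2u_1\rangle-W_{11}^2}{q-1}.
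\end{gathered} \tag{4}
$$

The last two identities hold because $u_2$ is uniform on the unit sphere of $u_1^\perp$.

Let $z$ be one coordinate of a uniform point on the sphere $S^\beta$. Define

$$
\omega_s(R)=\mathbb E_z(\cosh R+z\sinh R)^{s-\theta}=\int_{-R}^R\cosh(sX)\,\nu_R(dX). \tag{5}
$$

The second form follows from the substitution $e^X=\cosh R+z\sinh R$, which gives

$$
\nu_R(dX)\propto(\cosh R-\cosh X)^{\theta-1}dX .
$$

This density is even and nondecreasing in $|X|$. Note that $\omega_{\pm\theta}=1$ and $\omega_{1+\theta}=\cosh R$. Showing $\beta$ as a superscript, we have

$$
\omega^{(1)}_s(R)=P_{s-1/2}(\cosh R),\qquad \omega^{(2)}_s(R)=\frac{\sinh sR}{s\sinh R},
$$

where $P$ is the Legendre function.

From now on $s\in[-\frac12,\frac12]\cup i\mathbb R$, so that $\omega_s$ is real and $|\omega_s|\le1$. Set

$$
\varphi_s(r)=\frac{\omega_s(R)}{\cosh R},\qquad
\Phi_s[\sigma]=\mathbb E[T\varphi_s(r)],\qquad
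g_\beta(s)=1-\overline{\Phi_s[\sigma_a]},\qquad
\gamma_\beta=g_\beta(0). \tag{6}
$$

The function $\varphi_s$ is continuous on $[0,1]$, with $\varphi_s(0)=1$ and $\varphi_s(1)=0$. If the state $\sigma$ is not $\mathbb 1/q$, then $r>0$ with positive probability. Hence $\gamma_\beta>0$ for every nontrivial measurement.

**Lemma 1.** *Starting from any state, one step multiplies the mean of $\Phi_s$ by $1-g_\beta(s)$. Moreover, $g_\beta(i\tau)\ge\gamma_\beta$ for real $\tau$, and*

$$
|g_\beta(s)-\gamma_\beta|\le\frac{|s|^2}{(1+\theta)^2}\,\gamma_\beta . \tag{7}
$$

*Proof.* For $Y\ge0$ with upper-left $2\times2$ block $Y_{[2]}$, let

$$
\chi_s(Y)=Y_{11}^{\,s-\theta}\,(\det Y_{[2]})^{(1+\theta-s)/2},
$$

with $\chi_s=0$ when the block is singular. This function is homogeneous of degree one. Given $w_\pm$, the entry $W_{11}$ has the law of $T(1+rz)$. Therefore

$$
\Phi_s[\sigma]=\mathbb E\chi_s(W)=\mathbb E_V\chi_s(qV\sigma V^\dagger), \tag{8}
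$$

with $V$ Haar distributed.

Write $VK_a=LQ$, with $L$ lower triangular and $Q\in\mathcal G$. Triangularity gives $\chi_s(LYL^\dagger)=\chi_s(LL^\dagger)\chi_s(Y)$, including in the singular cases. Given $V$, the matrix $QU$ is Haar distributed. Thus

$$
\mathbb E_U\Phi_s[\check\rho_a]=\mathbb E_V\chi_s(VK_aK_a^TV^\dagger)\,\Phi_s[\rho]=\pi_a\Phi_s[\sigma_a]\,\Phi_s[\rho].
$$

By homogeneity, the sum of the left side over $a$ is the Born average after one step.

Next, $\cos\tau X\le1$ gives $g_\beta(i\tau)\ge\gamma_\beta$. We also have

$$
|\cosh sX-1|\le\frac{|s|^2}{(1+\theta)^2}\big[\cosh((1+\theta)X)-1\big].
$$

For real $s$ this holds term by term in the Taylor series. For imaginary $s$ it follows from $1-\cos y\le y^2/2$. Integrating against $\nu_R$ gives $|\varphi_s-\varphi_0|\le|s|^2(1-\varphi_0)/(1+\theta)^2$. Multiplying by $T$ and averaging proves Eq. (7). ∎

### B. Spectral representation of the impurity

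The compression retains the impurity up to a factor that does not depend on $q$.

**Lemma 2.** *For every state $\rho$, the quantity $J[\rho]=\mathbb E[T(1-r^2)]=\mathbb E[\det W/T]$ satisfies $I[\rho]/2\le J[\rho]\le2I[\rho]$.*

*Proof.* Let $\mathsf P$ project onto the span of $u_1,u_2$. The operators $\frac q2\sqrt\rho\,\mathsf P\sqrt\rho$ have mean $\rho$ and trace $T$. After normalization their impurity is $(1-r^2)/2$. Concavity of $I$ gives $J\le2I$.

Let $p_i=\alpha_i/q$ be the eigenvalues of $\rho$. By Eq. (4),

$$
\mathbb E[\det W\mid u_1]=\frac1{q-1}\sum_{i\ne j}\alpha_i\alpha_jd_i,\qquad
\mathbb E\det W=\frac q{q-1}I[\rho],
$$

and $\mathbb E[d_iW_{11}]\le(1+2p_i)/q$. Symmetrizing in $i,j$ and using $p_i+p_j\le1$, we obtain

$$
\mathbb E[T\det W]=\mathbb E[W_{11}\det W]\le2\,\mathbb E\det W .
$$

The Cauchy–Schwarz inequality $(\mathbb E\det W)^2\le J\,\mathbb E[T\det W]$ now gives $J\ge I/2$. ∎

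The function $1-r^2$ is a positive mixture of the $\varphi_{i\tau}$:

$$
1-r^2=\int_0^\infty\varphi_{i\tau}(r)\,\mu_\beta(\tau)\,d\tau, \tag{9}
$$

$$
\mu_1(\tau)=\frac{\pi^{3/2}\,\tau\tanh\pi\tau}{\cosh\pi\tau\;|\Gamma(\frac34+\frac{i\tau}2)|^2},\qquad
\mu_2(\tau)=\frac{\tau}{\sinh(\pi\tau/2)} .
$$

These classical integrals are recalled in Sec. S1. Setting $r=0$ shows that both $\mu_\beta$ are probability densities.

**Theorem 1.** *For every $q\ge2$, every measurement, $\beta\in\{1,2\}$ and $t\ge0$,*

$$
\tfrac12\mathcal J_\beta(t)\le\mathcal I_\beta(t)\le2\mathcal J_\beta(t),\qquad
\mathcal J_\beta(t)=\int_0^\infty e^{-tg_\beta(i\tau)}\mu_\beta(\tau)\,d\tau . \tag{10}
$$

*Consequently $\gamma_\beta$ is the exact purification rate:*

$$
c\,(1+\gamma_\beta t)^{-3/2}e^{-\gamma_\beta t}\le\mathcal I_\beta(t)\le2e^{-\gamma_\beta t}. \tag{11}
$$

*Proof.* Since $\Phi_s[\mathbb 1/q]=1$, Lemma 1 gives $\langle\Phi_s[\rho(t)]\rangle=e^{-tg_\beta(s)}$. By Eq. (9), $\langle J[\rho(t)]\rangle=\mathcal J_\beta(t)$, and Lemma 2 yields Eq. (10). The upper bound in Eq. (11) uses $g_\beta(i\tau)\ge\gamma_\beta$. For the lower bound, restrict the integral to $\tau\le(1+\gamma_\beta t)^{-1/2}$. There $\mu_\beta\ge c\tau^2$, and Eq. (7) gives $tg_\beta(i\tau)\le\gamma_\beta t+1$. ∎

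After a fixed number $\mathsf t$ of steps, the same proof gives Eq. (10) with $(1-g_\beta)^{\mathsf t}$ in place of $e^{-tg_\beta}$.

## III. Comparison of the $\beta=1$ and $\beta=2$ rates

**Theorem 2.** *Every nontrivial measurement, in every dimension $q\ge2$, satisfies $27/32<\gamma_1/\gamma_2<9/8$. Every number in this open interval is the ratio for some measurement in some dimension.*

We prove the two inequalities here, outcome by outcome. The last assertion is proved in Sec. IV A.

For a real state $\sigma$, define

$$
H^{(\beta)}[\sigma]=\mathbb E^{(\beta)}\frac{|W_{12}|^2}{W_{11}}
=\frac1{q-1}\left(\mathbb E\,\frac{\sum_i\alpha_i^2\xi_i}{\sum_i\alpha_i\xi_i}-1\right). \tag{12}
$$

The second form follows from Eq. (4). Since $\chi_{\theta-1}(W)=W_{22}-|W_{12}|^2/W_{11}$ and $\Phi_s$ is even in $s$, Eq. (8) gives

$$
H^{(1)}=1-\Phi^{(1)}_{1/2},\qquad H^{(2)}=1-\Phi^{(2)}_0 . \tag{13}
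$$

Thus $H^{(2)}$ determines the complex rate. The real rate is attached to $s=0$, whereas $H^{(1)}$ is attached to $s=1/2$. This mismatch produces the factor $9/8$.

### A. The upper bound $9/8$

We first show that

$$
H^{(1)}[\sigma]\le H^{(2)}[\sigma]. \tag{14}
$$

Let $\ell(y)=\sum_i\log(1+y\alpha_i)$, an increasing bijection of $[0,\infty)$. Let $m(y)$ be the mean of the $\alpha_i$ under weights proportional to $\alpha_i/(1+y\alpha_i)$. Writing the reciprocal of the denominator in Eq. (12) as a Laplace integral gives

$$
\mathbb E\,\frac{\sum_i\alpha_i^2\xi_i}{\sum_i\alpha_i\xi_i}
=\int_0^\infty\sum_i\frac{\theta\alpha_i^2}{1+y\alpha_i}\,e^{-\theta\ell(y)}dy
=\int_0^\infty m\big(\ell^{-1}(y/\theta)\big)\,e^{-y}dy .
$$

Under the same weights, $m'(y)=-\operatorname{Cov}\big(\alpha,\alpha/(1+y\alpha)\big)\le0$, because both arguments increase with $\alpha$. The last integral is therefore nondecreasing in $\theta$, which proves Eq. (14).

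For $\beta=1$, Eq. (5) gives

$$
D(r):=\tfrac98(1-\varphi_{1/2})-(1-\varphi_0)
=\frac1{8\cosh R}\int\Big(\cosh\tfrac{3X}2-9\cosh\tfrac X2+8\Big)\nu_R(dX).
$$

The Taylor series of the integrand starts with $3X^4/16$ and has nonnegative coefficients. Also $\int X^4\nu_R(dX)\ge\omega_0R^4/5$, since the density is nondecreasing in $|X|$. As $D$ is continuous and $D(1)=1/8$, it follows that $D(r)\ge cr^4$ on $[0,1]$. Together with Eqs. (13) and (14), this yields

$$
\tfrac98\gamma_2-\gamma_1\ \ge\ c\,\overline{\mathbb E^{(1)}[Tr^4]}\ >0 . \tag{15}
$$

### B. The lower bound $27/32$

The opposite inequality rests on a reduction to a single qubit.

**Lemma 3.** *For every real state $\sigma$,*

$$
H^{(2)}[\sigma]\le\mathbb E^{(1)}\big[T\big(1-\varphi_0^{(2)}(r)\big)\big]. \tag{16}
$$

The right side evaluates the *complex* spherical function on the *real* compression.

*Proof.* By continuity we may assume $A>0$.

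*Step 1: a complex vector determines a real plane.* A uniform complex unit vector can be written $u=G(1,i)^T/\|G\|_F$, where $G$ is a real Gaussian $q\times2$ matrix. In the polar decomposition $G=(u_1,u_2)(G^TG)^{1/2}$, the real frame $(u_1,u_2)$ is Haar distributed. It is independent of $\Sigma=G^TG/\operatorname{Tr}G^TG$.

Complete the frame to a Haar orthogonal matrix. Let $W$ be the real compression, and put $B_{lj}=\langle u_l,Au_j\rangle$ for $l\ge3$ and $j\le2$. Then

$$
\langle u,Au\rangle=\operatorname{Tr}(\Sigma W),\qquad
\langle u,A^2u\rangle=\operatorname{Tr}\big[\Sigma(W^2+B^TB)\big].
$$

The law of $\Sigma$ is invariant under orthogonal conjugation, so we may work in the eigenbasis of $W$. There the diagonal entries of $\Sigma$ are $(1\pm\zeta)/2$, where $\zeta$ is independent of the frame and has density proportional to $(1-\zeta^2)^{q/2-1}$. Given $\zeta$, the off-diagonal entry has mean zero.

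Let $B_\pm\ge0$ be the diagonal entries of $B^TB$ in this basis, and define

$$
h_q(R)=\mathbb E_\zeta\frac{r+\zeta}{1+r\zeta}
=\mathbb E_\zeta\frac{r(1-\zeta^2)}{1+r\zeta}
=\mathbb E_\zeta\frac{r(1-\zeta^2)}{1-r^2\zeta^2}. \tag{17}
$$

The three forms agree because $\zeta$ is symmetric. By Eq. (4), $(q-1)H^{(2)}$ is the mean of $(\langle u,A^2u\rangle-\langle u,Au\rangle^2)/\langle u,Au\rangle$. Hence

$$
\begin{aligned}
(q-1)H^{(2)}&=\mathbb E\,\frac{T^2r^2(1-\zeta^2)+\frac12\sum_\pm(1\pm\zeta)B_\pm}{T(1+r\zeta)}\\
&=\mathbb E^{(1)}\Big[Tr\,h_q+\sum_\pm\frac{B_\pm}{2w_\pm}(1\pm h_q)\Big].
\end{aligned} \tag{18}
$$

*Step 2: properties of $h_q$.* The last integrand in Eq. (17) is nonincreasing in $\zeta^2$. The variable $\zeta^2$ has the $\mathrm{Beta}(1/2,q/2)$ law, which decreases stochastically with $q$. Thus $h_q\ge h_2$.

Put $F=(r+\zeta)/(1+r\zeta)$. Then $\partial_RF=(1-\zeta^2)\partial_\zeta F$, and integration by parts gives $h_q'=q\,\mathbb E[\zeta F]$. Averaging $(1+r\zeta)F=r+\zeta$ gives $\mathbb E[\zeta F]=1-h_q/r$. Therefore

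$$
h_q'=q\,(1-h_q\coth R). \tag{19}
$$

For $q=2$ the bounded solution is $h_2=\coth R-R/\sinh^2R$, so that $rh_2=1-\varphi_0^{(2)}$. Since $B$ is absent when $q=2$, Eq. (18) proves the lemma in that case.

*Step 3: elimination of $B$.* Let $q\ge3$. For every smooth odd function $k(R)$, integration by parts on $O(q)$ gives

$$
\mathbb E^{(1)}\sum_\pm\frac{B_\pm}{2w_\pm}\big(k'+k\coth R\pm k\big)=(q-2)\,\mathbb E^{(1)}[Tr\,k]. \tag{20}
$$

This identity is proved in Sec. S2. Choose

$$
k=\frac{(q-1)h_2-h_q}{q-2},\qquad \Delta:=h_q-k=\frac{q-1}{q-2}(h_q-h_2)\ge0 .
$$

Equation (19), used for both $h_q$ and $h_2$, gives $k'+k\coth R=1+\Delta\coth R$. Consequently

$$
(k'+k\coth R\pm k)-(1\pm h_q)=\Delta\,(\coth R\mp1)\ge0 .
$$

Comparing Eqs. (18) and (20), we conclude that

$$
(q-1)H^{(2)}\le\mathbb E^{(1)}\big[Tr\,\big(h_q+(q-2)k\big)\big]=(q-1)\,\mathbb E^{(1)}[Tr\,h_2].\qquad∎
$$

It remains to prove the scalar inequality

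$$
1-\varphi_0^{(1)}(r)>\tfrac{27}{32}\big(1-\varphi_0^{(2)}(r)\big),\qquad 0<r\le1 . \tag{21}
$$

This is clear at $r=1$. For $r<1$ it says that $\omega_0^{(1)}<\frac5{32}\cosh R+\frac{27}{32}R/\sinh R$. Gauss's integral for the arithmetic–geometric mean gives

$$
\frac1{\omega^{(1)}_0(R)}=\operatorname{AGM}(e^{R/2},e^{-R/2})=\operatorname{AGM}\big(\cosh\tfrac R2,1\big)\ge\sqrt{\cosh\tfrac R2}.
$$

Hence

$$
\omega_0^{(1)}\le\Big(1+\frac{R^2}8\Big)^{-1/2}\le1-\frac{R^2}{16}+\frac{9R^4}{1536}.
$$

On the other hand, $R/\sinh R\ge e^{-R^2/6}\ge1-R^2/6$, so

$$
\frac5{32}\cosh R+\frac{27}{32}\frac R{\sinh R}\ge1-\frac{R^2}{16}+\frac{10R^4}{1536}.
$$

This proves Eq. (21). Multiply it by $T$ and average over the real compression and the outcomes. Lemma 3 then gives $\gamma_1>\frac{27}{32}\gamma_2$.

## IV. Extremal measurements and the scaling limit

### A. Sharpness of the two constants

In Sec. S3 we show that, for each real $\tau$,

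$$
g_\beta(i\tau)=\delta\left[\frac{q^2}{(q-1)(\theta q+1)}\,\frac{(1+\theta)^2+\tau^2}4+O_\tau(\sqrt\eta)\right], \tag{22}
$$

uniformly in $q$ and in the measurement. In particular,

$$
\frac{\gamma_1}{\gamma_2}=\frac98\,\frac{q+1}{q+2}+O(\sqrt\eta). \tag{23}
$$

For small $\eta$ this follows by division. For the remaining $\eta$ it follows from Eq. (1).

Take $K_\pm=\sqrt{(\mathbb 1\pm\epsilon O)/2}$, with $O\neq0$ real, symmetric and traceless. Then $\eta\to0$ as $\epsilon\to0$. The limiting ratio is $27/32$ for $q=2$ and tends to $9/8$ as $q\to\infty$.

A complete projective measurement has $\gamma_1=\gamma_2=1$ in every dimension. Both rates are affine under a random choice between two measurements of the same dimension. Mixing the projective and weak measurements therefore gives every ratio in $(27/32,9/8)$. This completes the proof of Theorem 2. ∎

**Theorem 3.** *Every nontrivial measurement satisfies*

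$$
c\,\eta\le\frac98-\frac{\gamma_1}{\gamma_2}\le C\Big(\sqrt\eta+\frac1q\Big). \tag{24}
$$

*Along a sequence of such measurements, $\gamma_1/\gamma_2\to9/8$ if and only if $\eta\to0$ and $q\to\infty$.*

*Proof.* The upper bound follows from Eq. (23). For the lower bound, put $b=Tr$. Equations (S2) and (S3) give $\mathbb E^{(1)}b^2\ge v_a$ and $\mathbb E^{(1)}T^3\le C$. By Cauchy–Schwarz,

$$
\mathbb E^{(1)}[Tr^4]=\mathbb E^{(1)}\frac{b^4}{T^3}\ge\frac{(\mathbb E^{(1)}b^2)^2}{\mathbb E^{(1)}T^3}\ge c\,v_a^2 .
$$

Insert this in Eq. (15) and divide by $\gamma_2$, which is at most $C\delta$ by Eq. (22). Finally, a ratio tending to $9/8$ forces $\eta\to0$, and Eq. (23) then forces $q\to\infty$. ∎

### B. The universal curve as a speed limit

Define

$$
\mathcal J^*_\beta(x)=\int_0^\infty\exp\Big[-x\,\frac{(1+\theta)^2+\tau^2}{2\beta}\Big]\mu_\beta(\tau)\,d\tau .
$$

Near $\tau=0$, the density $\mu_1$ vanishes quadratically, whereas $\mu_2(0)>0$. With $\asymp$ denoting equality up to absolute constant factors, it follows that

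$$
\mathcal J_1^*(x)\asymp(1+x)^{-3/2}e^{-9x/8},\qquad \mathcal J_2^*(x)\asymp(1+x)^{-1/2}e^{-x}. \tag{25}
$$

**Corollary.** *(i) Suppose $q\to\infty$, $\eta\to0$ and $t/t_{\rm P}\to x$, with either Poisson or equally spaced steps. Then every limit point of $\mathcal I_\beta(t)$ lies between $\frac12\mathcal J_\beta^*(x)$ and $2\mathcal J^*_\beta(x)$.*

*(ii) With Poisson steps, every measurement in every dimension satisfies*

$$
\mathcal I_1(t)\ge\tfrac12\,\mathcal J_1^*(\gamma_2t)\qquad\text{for all }t\ge0 . \tag{26}
$$

*Proof.* For (i), apply Eq. (22) and dominated convergence to Eq. (10). For equally spaced steps, use also $|1-g_\beta(i\tau)|\le1$ and $\delta\le\eta\to0$. For (ii), Eq. (7) and Theorem 2 give $g_1(i\tau)\le\gamma_2(\frac98+\frac{\tau^2}2)$. ∎

Part (i) applies to the projective protocol of Ref. [6], which measures one qubit per step and has $\delta=\eta=1/q$. It therefore fixes the orthogonal scaling function $1-\Pi(x)$ of that work within a factor of two, where $\Pi$ is the purity. By part (ii), when time is measured in units of $1/\gamma_2$, no measurement can bring the real impurity below one quarter of this curve.

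This also corrects the late-time asymptotics in the Supplemental Material of Ref. [6]. The remainder resummed there equals $\int_x^\infty[1-\Pi(y)]\,dy$, and it is assigned the decay $x^{-3/2}e^{-x}$. By Eq. (25) its order is $x^{-3/2}e^{-9x/8}$.

The difference can be read off the replica eigenvalues $\sum_j\lambda_j(\lambda_j-j)$ of Ref. [6]. Continuing hook partitions to one replica gives $\lambda=(0,1)$, with eigenvalue $-1$, which is our $s=\pm1/2$. The decay is instead set by $s=0$. This corresponds to $\lambda=(\frac14,\frac34)$, with eigenvalue $-9/8$. The correction concerns the asymptotic exponent and does not bear on the accuracy of the resummation at moderate $x$.

### C. Large systems in which real dynamics is slower

By Eq. (23), sufficiently weak measurements favor real scrambling once $q\ge8$. A large dimension and a long purification time are not enough by themselves.

**Theorem 4.** *There is an absolute $c>0$ such that, for every $q\ge2$, some measurement has $t_{\rm P}\asymp q$ and $\gamma_1/\gamma_2\le1-c$.*

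*Proof.* Consider a rare, slightly imperfect readout of the computational basis:

$$
K_0=\sqrt{1-1/q}\;\mathbb 1,\qquad K_a=\sqrt{\sigma_a/q},\qquad
\sigma_a=(1-\epsilon)|a\rangle\langle a|+\frac\epsilon q\mathbb 1,\qquad a=1,\dots,q .
$$

Here $\delta=(1-\epsilon)^2(1-1/q)/q$ and $\gamma_\beta=(1-\Phi_0^{(\beta)}[\sigma_1])/q$. Every compression of $q\sigma_1$ has $w_-=\epsilon$.

For $\beta=2$, we have $T\varphi_0=2Rw_-/(1-e^{-2R})\le\epsilon\,[1+\log(w_+/\epsilon)]$. Since $\mathbb Ew_+\le2$, Jensen's inequality gives

$$
\Phi_0^{(2)}[\sigma_1]\le\epsilon\log(2e/\epsilon).
$$

For $\beta=1$, we have $\chi_0(W)=W_{11}^{1/4}(\det W/W_{11})^{3/4}\ge\epsilon^{3/4}W_{11}^{1/4}$. Equation (4) gives $\mathbb EW_{11}^2\le3$, and Hölder's inequality gives $1=\mathbb EW_{11}\le(\mathbb EW_{11}^{1/4})^{4/7}(\mathbb EW_{11}^2)^{3/7}$. Hence

$$
\Phi_0^{(1)}[\sigma_1]\ge(\epsilon/3)^{3/4}.
$$

For a sufficiently small fixed $\epsilon$, the difference $\Phi_0^{(1)}-\Phi_0^{(2)}$ is therefore bounded below by a positive constant independent of $q$. ∎

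The constant from this proof is far from optimal. As $q\to\infty$, $w_+$ converges in law to $\epsilon+(1-\epsilon)\xi/\theta$, with $\xi$ a Gamma variable of shape $\beta$. Numerical integration at $\epsilon=1/5$ then gives $\gamma_1/\gamma_2\approx0.93$. This value is not used in any proof.

## V. Adaptive monitoring

Let $\mathcal M$ be any set of measurements in dimension $q$, and put $\gamma^{\mathcal M}_\beta=\sup_{\mathcal M}\gamma_\beta$. A strategy selects each measurement from $\mathcal M$ using the time and all earlier gates and outcomes. It makes its choice before the Haar matrix of the current step is drawn.

**Theorem 5.** *With Poisson steps, every such strategy satisfies*

$$
\mathcal I_\beta(t)\ge\tfrac12\exp\big(-y-\sqrt{8y/3}\,\big),\qquad y=\gamma^{\mathcal M}_\beta t . \tag{27}
$$

*In particular, $\mathcal I_1(t)\ge\frac12e^{-9x/8-\sqrt{3x}}$ with $x=\gamma_2^{\mathcal M}t$.*

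Like the converse bound of Ref. [11] for diffusive monitoring, the proof changes measure so that slowly purifying trajectories become typical.

*Proof.* Let $\Lambda_s=\int_0^tg_\beta(s;t')\,dt'$, where $g_\beta(s;t')$ refers to the measurement that would be used if a step occurred at $t'$. By Lemma 1, $e^{\Lambda_s}\Phi_s[\rho(t)]$ is a martingale of mean one, bounded on finite time intervals. For $0<s\le\frac12$, Eq. (7) gives

$$
\Lambda_0\le y,\qquad \Lambda_0-\Lambda_s\le\tfrac49s^2y .
$$

Take a Haar compression of $q\rho(t)$. Reweight its joint law with the trajectory by $e^{\Lambda_0}T\varphi_0(r)$. This defines a probability measure $\mathbb Q$, under which $R<\infty$ almost surely.

Since the density of $\nu_R$ is nondecreasing in $|X|$, we have $\omega_s/\omega_0\ge1+s^2R^2/6$. Thus

$$
1+\frac{s^2}6\,\mathbb E_{\mathbb Q}R^2\le\mathbb E_{\mathbb Q}\frac{\omega_s}{\omega_0}
=\big\langle e^{\Lambda_0}\Phi_s[\rho(t)]\big\rangle\le e^{4s^2y/9}.
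$$

Letting $s\to0$ gives $\mathbb E_{\mathbb Q}R^2\le8y/3$. Using $\omega_0\le1$ and Jensen's inequality, we obtain

$$
\langle J[\rho(t)]\rangle=\mathbb E_{\mathbb Q}\frac{e^{-\Lambda_0}}{\omega_0\cosh R}
\ge e^{-y}\,\mathbb E_{\mathbb Q}e^{-R}\ge e^{-y-\sqrt{8y/3}} .
$$

Lemma 2 proves Eq. (27), and Theorem 2 gives the last claim. ∎

Together with Theorem 1, this shows that the supremum of the rates achievable adaptively is $\gamma_\beta^{\mathcal M}$. If $\mathcal M$ contains a nontrivial measurement, the ratio of the optimal real and complex rates therefore lies in $[27/32,9/8]$.

## VI. Conclusions

For Born-rule monitoring with real Kraus operators, global Haar scrambling and Poisson steps, we have determined how much the choice between the orthogonal and unitary groups can change the purification rate.

- **The gain is less than $9/8$.** The orthogonal scaling regime of Ref. [6] realizes this limit. Neither a different measurement nor feedback on the past record improves on it.
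- **The ratio exceeds $27/32$.** This bound is also sharp, and ratios below one occur even when the purification time is exponential in the number of qubits.

Several questions remain open. We have not determined the infimum of the ratio as $q\to\infty$, which lies in $[27/32,1)$. For equally spaced strong measurements, the natural rates are $-\log(1-\gamma_\beta)$. They agree with $\gamma_\beta$ to leading order when purification is slow, but we do not know whether $1-\gamma_1\ge(1-\gamma_2)^{9/8}$ always holds. Forced measurements and spatially local circuits are also outside the scope of our proofs.

---

## Supplemental Material

### S1. The spectral densities

Equation (9) is equivalent to $1/\cosh R=\int_0^\infty\omega_{i\tau}(R)\mu_\beta(\tau)\,d\tau$. For $\beta=2$ this is the sine transform

$$
\int_0^\infty\frac{\sin\tau R}{\sinh(\pi\tau/2)}\,d\tau=\tanh R .
$$

For $\beta=1$ we use Mehler's formula [16]: for $y,y'\ge1$,

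$$
\frac1{y+y'}=\pi\int_0^\infty\frac{\tau\tanh\pi\tau}{\cosh\pi\tau}\,P_{-1/2+i\tau}(y)\,P_{-1/2+i\tau}(y')\,d\tau . \tag{S1}
$$

The function $P_{-1/2+i\tau}(y')={}_2F_1(\frac12+i\tau,\frac12-i\tau;1;\frac{1-y'}2)$ is a power series in $1-y'$ with positive coefficients. On the disc $|1-y'|\le3/2$ it is therefore bounded by its value at $y'=\cos(2\pi/3)$, which is $O(e^{2\pi\tau/3})$ [16]. Also $|P_{-1/2+i\tau}(y)|\le1$ for $y\ge1$.

Both sides of Eq. (S1) are thus analytic in $y'$ inside this disc, and we may set $y'=0$. Taking $y=\cosh R$ and using $P_{-1/2+i\tau}(0)=\sqrt\pi/|\Gamma(\frac34+\frac{i\tau}2)|^2$ gives $\mu_1$.

### S2. Integration by parts on the orthogonal group

We prove Eq. (20) for $A>0$. For $i\le2$ and $l\ge3$, let $\partial_{il}$ be the derivative along the rotation $u_i\to u_i+\epsilon u_l$, $u_l\to u_l-\epsilon u_i$. Then

$$
\partial_{il}B_{lj}=\delta_{ij}\langle u_l,Au_l\rangle-W_{ij},\qquad
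\partial_{il}W_{jj'}=\delta_{ij}B_{lj'}+\delta_{ij'}B_{lj}.
$$

Define

$$
M(W)=\frac{k(R)}{2Tr}\,(W-T\mathbb 1).
$$

This matrix is traceless and equals $\frac k2\operatorname{diag}(1,-1)$ in the eigenbasis of $W$. It is smooth in $W>0$, because $k(R)/r$ is a smooth function of $r^2$. Invariance of the Haar measure gives

$$
\mathbb E\sum_{i,j,l}\partial_{il}\big(B_{lj}M_{ji}\big)=0 .
$$

Since $M$ is traceless, the terms in which the derivative acts on $B$ sum to

$$
-(q-2)\operatorname{Tr}(WM)=-(q-2)\,Tr\,k .
$$

The sum of the remaining terms is invariant under a change of orthonormal basis of the plane, so we evaluate it in the eigenbasis of $W$. There

$$
dM_{11}=-dM_{22}=\frac{k'}4\Big(\frac{dW_{11}}{w_+}-\frac{dW_{22}}{w_-}\Big),\qquad
dM_{12}=\frac k{2Tr}\,dW_{12}.
$$

Substitution yields

$$
\sum_{i,j,l}B_{lj}\,\partial_{il}M_{ji}=\sum_\pm B_\pm\Big(\frac{k'}{2w_\pm}+\frac k{2Tr}\Big),
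$$

with the value at $R=0$ understood by continuity. Since $w_\pm/(Tr)=\coth R\pm1$, Eq. (20) follows.

### S3. Weak-measurement expansion

Fix a state $\sigma$ with eigenvalues $p_i$, and put $v=\sum_i(p_i-1/q)^2$ and $b=Tr$.

**Second moment.** Given $w_\pm$, the variable $|W_{12}|^2$ has the law of $b^2(1-z^2)$, and $\mathbb Ez^2=1/(\beta+1)$. We have $\mathbb E\langle u_1,A^2u_1\rangle=1+qv$, and Eq. (4) gives $\mathbb EW_{11}^2=1+qv/(\theta q+1)$. The last identity in Eq. (4) then yields

$$
\mathbb Eb^2=\frac{\beta+1}2\,\frac{q^2v}{(q-1)(\theta q+1)} . \tag{S2}
$$

**Third moment.** The $L^3$ norm of $e\mapsto\langle e,Ye\rangle$ over unit vectors is a norm on self-adjoint $2\times2$ matrices $Y$. Equivalence of norms and invariance of the law of $W$ therefore give $\mathbb E\|W-\mathbb 1\|^3\le C\,\mathbb E|W_{11}-1|^3$.

The variable $W_{11}-1=\sum_i(\alpha_i-1)d_i$ is independent of $\sum_i\xi_i/(\theta q)$, which has mean one. Their product is $\sum_i(p_i-1/q)(\xi_i/\theta-1)$. This sum of independent centered variables has fourth moment at most $Cv^2$. Jensen's inequality gives

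$$
\mathbb E\|W-\mathbb 1\|^3\le Cv^{3/2}. \tag{S3}
$$

**Expansion.** From Eq. (5), uniformly for $0\le r\le1$,

$$
1-\varphi_{i\tau}(r)=\kappa r^2+O_\tau(r^4),\qquad \kappa=\frac{(1+\theta)^2+\tau^2}{2(\beta+1)} .
$$

Both $b$ and $|T-1|$ are at most $\|W-\mathbb 1\|$. It follows that

$$
\big|T(1-\varphi_{i\tau}(r))-\kappa b^2\big|\le C_\tau\|W-\mathbb 1\|^3 .
$$

For $\|W-\mathbb 1\|\le1/2$ this is the preceding expansion. Otherwise each term on the left obeys the bound separately.

Now average over the compression using Eqs. (S2) and (S3), and then over the outcomes. Since $\overline{v^{3/2}}\le(\overline v\;\overline{v^2})^{1/2}=\delta\sqrt\eta$, this proves Eq. (22).
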